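# Polynomial-Time Apprenticeship Learning with a Planner: Two Characterizations and a Separation under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which hypothesis classes a reinforcement-learning agent with a planner can learn from a teacher's traces in polynomial time. The answer depends on when the teacher speaks. If traces may arrive at any time, the mistake-bounded predictors of Walsh et al. (2010) are necessary as well as sufficient. Now suppose the teacher is *sparing*: it judges the agent's policy before seeing its outcome, and demonstrates only if it can do better. Then it suffices to learn the class in batch with noise and, separately, online without noise. When an unknown concept selects between two outcome probabilities, these conditions are also necessary. We then settle both versions of the question of learning stochastic object-oriented MDPs with a constant number of conditions and known effects. They are learnable in polynomial time from sparing teachers. Under a subexponential Learning with Errors (LWE) assumption, they are not learnable in polynomial time from arbitrary teachers.

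## 1. Introduction

A demonstration tells a student how the teacher would act. When it is offered as a correction, it also tells the student that something was wrong. This paper shows that the second message changes what can be learned in polynomial time.

Walsh et al. (2010), building on Abbeel & Ng (2005), measured an apprentice by its number of *valid traces*, the demonstrations that are noticeably better than its own policy. They showed that polynomially many suffice whenever the dynamics have a mistake-bounded predictor (MBP). They built such predictors by letting a mistake-bound (MB) learner choose between noisy models with disjoint outputs. Disjointness matters because each outcome then reveals whether the hidden condition held. Their construction does not cover an action that succeeds with probability 3/4 when an unknown conjunction holds and 1/4 otherwise. They also left open whether their treatment of object-oriented MDPs (OOMDPs) extends to stochastic effects.

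We give necessary and sufficient conditions, counting computation other than planning and asking for success in every task built on the class.

- For any concept class $C$, dynamics in which a concept from $C$ selects between two arbitrary outcome probabilities are learnable from sparing teachers **if and only if $C$ is MB learnable and PAC learnable with classification noise**. The sufficiency half extends to all classes of probabilistic models (Theorem 1).
- A class is learnable from all teachers **if and only if it has an efficient MBP** (Theorem 2). Teachers here may vary their policies with the episode number.
- For stochastic OOMDPs with a constant number of conditions and known effects, an efficient agent expects only $\mathrm{poly}\cdot\sqrt{T\log T}$ of its first $T$ traces to be valid, provided the teacher decides before seeing outcomes. These domains are therefore learnable from sparing teachers (Theorem 3).
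- Under subexponential LWE, the exponent $1/2$ cannot be lowered, even for the single action described above (Theorem 4). So the two kinds of teacher define different learnable classes.

## 2. Terminology

This section describes the environments, the teachers, and the supervised frameworks to which we compare them.

### 2.1. Reinforcement Learning

A *hypothesis class* $F=(F_n)$ consists of functions $f:\{0,1\}^n\to[0,1]$. A *task* is an episodic MDP with horizon $H$ that is known except for some $f\in F_n$. Each state-action pair has either an input $x(s,a)\in\{0,1\}^n$ or no input. If it has one, a fresh coin $y$ of bias $f(x(s,a))$ is tossed and observed. The reward and next state have a known distribution given $(s,a,y)$. Transitions with more outcomes are expressed by several tosses (Section 4.2).

Every possible trajectory has return in $[0,1]$, and $V^\pi(s)$ is the expected return of policy $\pi$ from $s$. The *size* $\sigma$ of a task bounds $n$, $H$ and the lengths of states and actions. Tasks come in families in which $x(s,a)$ is computable in polynomial time.

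As in Walsh et al. (2010), the agent has a planner. Given a start state and a circuit $h:\{0,1\}^n\to[0,1]$, it returns a deterministic policy that is $\epsilon/2$-optimal when $h$ replaces $f$. We do not charge for planning. Our converse and hardness results use only tasks with $H\le2$, in which planning is trivial.

### 2.2. Apprenticeship Learning

**Algorithm 1: The Protocol.** In each episode:

1. An adversary picks a start state $s_0$.
2. The agent chooses a deterministic policy $\pi_A$, possibly at random, and executes it.
3. The teacher may supply a *trace*, which is a fresh trajectory of its own policy $\pi_T$ from $s_0$.

The teacher's policy is fixed in advance, but we let it depend on the episode number. Equivalently, states carry a time stamp that does not count toward their size. Adversaries and teachers may know $f$ and the whole past, including the learner's past random choices.

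**Definition 1.** A trace is *valid* if $V^{\pi_T}(s_0)>V^{\pi_A}(s_0)+\epsilon$. A teacher is *outcome-blind* if it decides whether to give a trace after $\pi_A$ is chosen but before it is executed. It is *sparing* if it is outcome-blind and gives only valid traces.

A sparing teacher need not be optimal, and it may withhold valid traces.

**Definition 2.** $F$ is *trace-learnable* from a set of teachers if every task family has an agent with the following properties for all $\epsilon,\delta$, all $f\in F_n$, all adversaries, and all teachers in the set. With probability $1-\delta$ it receives at most $\mathrm{poly}(\sigma,1/\epsilon,1/\delta)$ valid traces in its lifetime. It spends time $\mathrm{poly}(\sigma,1/\epsilon,1/\delta,t)$ on episode $t$.

This is the PAC-MDP-Trace criterion of Walsh et al. with a bound on running time.

### 2.3. Frameworks for Learning Models

In round $t$ of *online prediction*, a learner posts a circuit $h_t$, an adversary picks $x_t$, and the learner sees $x_t$ with a fresh coin $y_t$ of bias $f(x_t)$. Its *error* is $|h_t(x_t)-f(x_t)|$.

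**Definition 3.** An *efficient MBP* has, with probability $1-\delta$, at most $\mathrm{poly}(n,1/\epsilon,1/\delta)$ rounds of error above $\epsilon$ on an infinite stream. It takes time $\mathrm{poly}(n,1/\epsilon,1/\delta,t)$ in round $t$.

An MBP faces noise and an adversary together. Each of the next two learners faces only one of them.

**Definition 4.** $F$ is *batch learnable from $r$ labels* if, for every $f\in F_n$ and input distribution $\mathcal D$, an algorithm running in time $\mathrm{poly}(n,1/\lambda)$ outputs a circuit $g$ with $\mathbb E\,\mathrm{err}(g)\le\lambda$. Here $\mathrm{err}(g)=\mathbb E_{x\sim\mathcal D}(g(x)-f(x))^2$. The algorithm sees independent inputs from $\mathcal D$, each with $r$ independent coins. *Batch learnable* means $r=1$, which is the model of Kearns & Schapire (1994).

**Definition 5.** $F$ is *MB learnable* if, given $\epsilon$ and $\delta$, an algorithm names $B$ and $\alpha$ and behaves as follows. It posts a circuit $h$, and posts a new one after each *correction*. A correction is a pair $(x,u)$ with $|h(x)-f(x)|>\epsilon$ and $|u-f(x)|\le\alpha$. No adversary can supply $B+1$ corrections with probability above $\delta$. The running time, $B$ and $1/\alpha$ are $\mathrm{poly}(n,1/\epsilon,1/\delta)$.

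For a Boolean class $C$, this is the usual mistake-bound or equivalence-query model (Littlestone, 1988; Angluin, 1988), with randomization allowed. We call $C$ *noise-tolerant* if it is PAC learnable when labels are flipped independently at a known rate $\eta<1/2$, in time polynomial in the usual parameters and $1/(1-2\eta)$ (Angluin & Laird, 1988). The *gated class* of $C$ is
$$\mathrm{gate}(C)=\{x\mapsto q_{c(x)}: c\in C,\ q_0,q_1\in[0,1]\}.$$

**Proposition 1.** *$\mathrm{gate}(C)$ is MB learnable if and only if $C$ is. If $C$ is noise-tolerant, then $\mathrm{gate}(C)$ is batch learnable. If $\mathrm{gate}(C)$ is batch learnable from four labels, then $C$ is noise-tolerant.*

*Proof.* Since $C\subseteq\mathrm{gate}(C)$, one direction of the first claim is immediate. For the other, take $\alpha=\epsilon$. Predict a constant until a correction supplies a value $u$, then predict $u$ until a correction supplies $u'$. These approximate $q_0,q_1$ in some order. Guess the order and run the learner for $C$, translating its predictions into $u$ and $u'$. Every further correction identifies a point where the wrong value was chosen. If the learner exceeds its bound, restart it with the other order.

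The second claim follows the approach of Ralaivola et al. (2006). For each pair $(a_0,a_1)$ on a fine grid with $|a_1-a_0|\ge\lambda$, replace each label $y$ by a coin of bias
$$\tfrac12+\tfrac12\,\mathrm{sign}(a_1-a_0)\left(y-\tfrac{a_0+a_1}{2}\right).$$
If the pair equals $(q_0,q_1)$, this gives classification noise of rate $\frac12-\frac14|a_1-a_0|$. Run the noise-tolerant learner to get $\hat c$, and keep the candidate $x\mapsto a_{\hat c(x)}$. Keep the constant functions on the grid too. Let the grid spacing be $\lambda$ divided by the learner's sample size, so that rounding changes the law of its sample by $O(\lambda)$ in total variation. Some candidate then has error $O(\lambda)$ with probability $1-O(\lambda)$. Select by squared loss on a fresh sample.

For the third claim, write labels and concepts as $\pm1$, so that $\mathbb E[y\mid x]=\theta c(x)$ with $\theta=1-2\eta$. Given $y$, output the pair $(y_1,y_2)$ with probability
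$$\tfrac14\left(1+\tfrac12y(y_1+y_2)+\tfrac14\theta^2y_1y_2\right).$$
These numbers are nonnegative and sum to one. Averaging over $y$ shows that $y_1,y_2$ are independent given $x$, each with mean $\theta c(x)/2$. Splitting each again gives four independent coins of bias $\frac12+\frac18\theta c(x)$. Learn this function and threshold at $1/2$. The misclassification rate is at most $64\,\mathrm{err}(g)/\theta^2$. □

We use two standard facts.

**(F1)** If $K$ martingales start at zero and have $L$ increments, each confined to a predictable interval of length one, then the expected maximum of their final values is at most $\sqrt{L\ln K/2}$. This follows from Hoeffding's lemma.

**(F2)** Suppose each trial in an adaptive sequence succeeds with conditional probability at least $p$. The probability of seeing more than $(B+1)/(p\delta)$ trials with at most $B$ successes is at most $\delta$. This is Markov's inequality for the number of trials up to success $B+1$.

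## 3. Efficiency Results

We now link trace-learnability to these frameworks.

**Theorem 1.** *Let $F$ be any hypothesis class and $C$ any concept class.*

*(a) If $F$ is MB learnable and batch learnable, then it is trace-learnable from sparing teachers.*

*(b) If $F$ is trace-learnable from sparing teachers, then it is MB learnable and batch learnable from four labels.*

*(c) $\mathrm{gate}(C)$ is trace-learnable from sparing teachers if and only if $C$ is MB learnable and noise-tolerant.*

**Theorem 2.** *$F$ is trace-learnable from all teachers if and only if it has an efficient MBP.*

Part (c) follows from (a), (b) and Proposition 1. Sections 3.1 and 3.2 prove sufficiency in both theorems, and Section 3.3 proves necessity.

### 3.1. An Agent That Learns Only When Corrected

**Algorithm 2: The Agent.** Maintain an online predictor. In each episode:

1. Plan with the predictor's current circuit $h$ and execute the resulting policy.
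2. If no trace arrives, discard the episode.
3. Otherwise, choose one of the two trajectories and one of its $H$ steps uniformly. If that step tossed a coin, give its $(x,y)$ to the predictor.

Discarding episodes keeps the predictor's errors from being diluted by uninformative data.

**Lemma 1.** *Suppose the predictor's expected total error over $T$ rounds is at most $R$ against every adversary. With an outcome-blind teacher, the expected number of valid traces among the first $T$ traces is at most $4HR/\epsilon$.*

*Proof.* Let $e_A$ and $e_T$ be the expected sums of $|h-f|$ along true trajectories of $\pi_A$ and $\pi_T$. Couple the true and predicted coins until they first differ. This shows that the true and predicted values of the two policies differ by at most $e_A$ and $e_T$, respectively. The planner's guarantee gives
$$V^{\pi_T}(s_0)-V^{\pi_A}(s_0)\le e_A+e_T+\epsilon/2. \tag{1}$$

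The decision to give a trace precedes both trajectories, and the selected step is independent of them. So the selected coin is fresh given its input and the past, and the predictor faces a legal adversary. Conditional on the decision, the expected error charged to the predictor is $(e_A+e_T)/(2H)$. By (1), this exceeds $\epsilon/(4H)$ for a valid trace. Sum over the first $T$ traces, which generate at most $T$ rounds. □

The sufficiency half of Theorem 2 is due to Walsh et al. To verify it under our definitions, use an MBP of accuracy $\epsilon/(8H)$ and perform step 3 after *every* episode, passing nothing if the chosen trajectory is a missing trace. The agent's own data are now used whatever the teacher decides, so coins are fresh for every teacher.

By (1), a valid trace has $e_A\ge\epsilon/4$ or $e_T\ge\epsilon/4$. Each episode with $e_A\ge\epsilon/4$ causes a mistake with probability at least $\epsilon/(16H)$. So does each traced episode with $e_T\ge\epsilon/4$. Applying (F2) to the two kinds of episode bounds the number of valid traces.

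### 3.2. Combining a Batch Learner with an MB Learner

We will use the batch learner to manufacture corrections for the MB learner. The obstacle is that past data are not an independent sample, because later inputs can depend on earlier coins. A small random subsample nevertheless behaves like one.

**Lemma 2.** *Let $(x_t,y_t)_{t\le L}$ be generated by any online adversary, and let $t_0,\dots,t_m$ be independent uniform indices. Put*
$$Z=\big(x_{t_0},(x_{t_1},y_{t_1}),\dots,(x_{t_m},y_{t_m})\big).$$
*Obtain $Z'$ by replacing its labels with independent fresh coins of the same biases. The laws of $Z$ and $Z'$ are within $m\sqrt{m(n+1)/L}$ in total variation.*

*Proof.* Fix a test $\varphi$ with values in $[0,1]$, and replace the labels one at a time. When label $j$ is replaced, let $w$ list all entries other than the $j$th pair. This string takes at most $2^{m(n+1)}$ values. Given the whole sequence, $t_j$ is uniform and independent of $w$. With $\psi_w(x)=\varphi(w,x,1)-\varphi(w,x,0)$, the replacement therefore lowers the test's expectation by
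$$\frac1L\,\mathbb E\sum_{t\le L}\psi_w(x_t)\,(y_t-f(x_t)).$$
For each *fixed* string $w$, the sum is a martingale covered by (F1). Bounding the sum by its maximum over strings gives at most $\sqrt{m(n+1)/L}$. Add the $m$ replacements. □

**Lemma 3.** *If $F$ is MB learnable and batch learnable, then for each $\kappa>0$ some online predictor runs for $T$ rounds with expected total error at most $7\kappa T$. Both $T$ and its running time are $\mathrm{poly}(n,1/\kappa)$.*

*Proof.* Run the MB learner with $\epsilon=\delta=\kappa$, and let $B$ and $\alpha\le\kappa$ be its parameters. Cap its running time in case it is given false corrections. Put $K=\lceil B/\kappa\rceil$ and $\beta=\kappa/K$. Let $m$ be the batch learner's sample size for $\lambda=\alpha^2\beta$, and let $L=\lceil m^3(n+1)/\beta^2\rceil$.

Run $K$ blocks of $L$ rounds. Throughout a block, predict with the MB learner's current $h$. At its end, draw $Z$ from the block as in Lemma 2, train $g$ on the $m$ labeled pairs, and write $x=x_{t_0}$. If $|g(x)-h(x)|>2\kappa$, submit $(x,g(x))$ to the MB learner. Stop submitting after $B+1$ submissions.

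Given the block, $Z'$ is an independent sample from the block's empirical input distribution, together with a test point. Had we used $Z'$, Markov's inequality would give $\Pr(|g(x)-f(x)|>\alpha)\le\beta$. By Lemma 2, the actual probability is at most $2\beta$.

Thus, with probability at least $1-2\kappa$, every block has $|g(x)-f(x)|\le\alpha$, and every submission is a true correction. Outside a further event of probability $\kappa$, there are at most $B$ submissions. Each block without one then has $|h(x)-f(x)|\le3\kappa$.

Since $x$ is uniform in its block, the expected total error is
$$L\,\mathbb E\sum_{\text{blocks}}|h(x)-f(x)|\le L(B+3\kappa K+3\kappa K)\le7\kappa KL.\qquad\square$$

For a sparing teacher every trace is valid. Lemmas 1 and 3 then show that the probability of ever receiving $T$ traces is at most $28H\kappa/\epsilon$. Taking $\kappa=\epsilon\delta/(28H)$ proves Theorem 1(a).

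### 3.3. Recovering Learners from an Apprentice

All the converses use one family, the *offer tasks*. A start state lists $N$ pairs $(x_i,v_i)$, with offers $v_i\in G=\{1/J,2/J,\dots,1\}$. The environment picks $i$ uniformly. The agent then either *passes* and receives $v_i$, or *tries* and receives a coin of bias $f(x_i)$. Eliciting a probability through a random offer is the device of Becker et al. (1964).

An agent's internal state between episodes defines a forecast $\hat h(x)$. It is the probability that the agent's next policy tries at $(x,v)$, for $v$ uniform in $G$. When $N>1$, we put $(x,v)$ at a uniform position and draw the other pairs independently from $\mathcal D\times\mathrm{Unif}(G)$.

Fix $O(J^2(n+\log(1/\rho)))$ independent draws of this randomness, including the agent's own, and average the results. This gives a polynomial-size circuit. By Hoeffding's inequality it is within $1/J$ of $\hat h$ on all $2^n$ inputs, except with probability $\rho$. We call it a *snapshot*.

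**Lemma 4.** *Let $N=1$ and $J\ge8/\epsilon$. If an accurate snapshot $h$ has $|h(x)-f(x)|>\epsilon$, then with probability at least $\epsilon/2$ the agent's action at $(x,v)$ is worse than the other action by more than $\epsilon/4$.*

*Proof.* Suppose $h(x)>f(x)+\epsilon$. The agent tries with probability at least $f(x)+\epsilon-1/J$, while $\Pr(v\le f(x)+\epsilon/4)\le f(x)+\epsilon/4$.

Suppose instead $h(x)<f(x)-\epsilon$. The agent tries with probability at most $f(x)-\epsilon+1/J$, while $\Pr(v<f(x)-\epsilon/4)\ge f(x)-\epsilon/4-1/J$.

In both cases the difference is at least $3\epsilon/4-2/J\ge\epsilon/2$. □

In the next two proofs, the $t$th snapshot uses $\rho=\delta/(2t^2)$, so all are accurate with probability $1-\delta$. We write $W$ for the agent's bound on valid traces.

*Proof of necessity in Theorem 2.* Run the agent with accuracy $\epsilon/4$, and post a snapshot in each round. On input $x_t$, simulate an episode at $(x_t,v)$ with $v$ uniform. The teacher's action is an independent fair bit for each episode, and it gives a trace whenever it disagrees with the agent. At most one trajectory uses *try*, so the single label $y_t$ suffices for an exact simulation.

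The agent's guarantee holds for every fixed sequence of teacher bits, and hence for random bits drawn as needed. By Lemma 4, each prediction mistake produces a valid trace with probability at least $\epsilon/4$. By (F2), there are at most $4(W+1)/(\epsilon\delta)$ mistakes with probability $1-3\delta$. □

*Proof of Theorem 1(b), MB learnability.* Run the agent with accuracy $\epsilon/8$ and post snapshots. Set
$$B=\lceil2(W+1)/(\epsilon\delta)\rceil,\qquad\alpha=\min\{\epsilon/16,\ \delta/(B+1)\}.$$
On a correction $(x,u)$, simulate an episode at $(x,v)$ with $v$ uniform. Give a trace of the opposite action if, with $u$ in place of $f(x)$, that action is better by more than $3\epsilon/16$.

Every such trace is valid and follows the optimal policy, so the teacher is sparing. Every loss above $\epsilon/4$ triggers a trace. If the coins had bias $f(x)$, Lemma 4 and (F2) would bound the probability of $B+1$ corrections by $3\delta$. We toss them with bias $u$ instead. Each episode uses at most one coin, so this changes the probability by at most $(B+1)\alpha\le\delta$. □

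The last converse must supply a teacher that outperforms the agent, although nobody knows $f$. A forecast that is moved slightly toward a noisy label provides one. The apprentice of this teacher then supplies the forecast for the next teacher.

*Proof of Theorem 1(b), batch learnability.* Fix $\lambda\in(0,1)$, and set $\epsilon=\delta=\lambda^2/48$ and $J=\lceil14/\lambda^2\rceil$. We show how to turn any circuit $g$ into a circuit $g'$ with
$$\mathbb E\,\mathrm{err}(g')\le(1-\lambda)\,\mathrm{err}(g)+\lambda^2. \tag{2}$$
The size bound on $g'$ will not depend on $g$. Repeating this $\lceil\lambda^{-1}\ln(1/\lambda)\rceil$ times gives expected error at most $2\lambda$ in polynomial time.

Run a fresh agent for $K=\lceil W/\epsilon\rceil$ episodes. Each start state lists $N$ fresh inputs from $\mathcal D$ with uniform offers. Choose $N$ so that $2Ke^{-2N\epsilon^2}\le\epsilon$. A polynomial $N$ suffices because $W$ grows only polynomially in $N$. The four labels of each input are used as follows.

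- The first, $y_i$, defines $\tilde g_i=(1-\lambda)g(x_i)+\lambda y_i$. The teacher tries exactly when $v_i\le\tilde g_i$.
- The second is substituted for $f(x_i)$ to estimate the teacher's advantage
$$A=\frac1N\sum_i(\pi_T(i)-\pi_A(i))(f(x_i)-v_i),$$
where *try* is coded as 1 and *pass* as 0. A trace is given when the estimate exceeds $2\epsilon$.
- The third and fourth serve as the coins in the two trajectories.

By Hoeffding's inequality, all estimates are within $\epsilon$ with probability $1-\epsilon$. On that event the run coincides with one in which the teacher also suppresses any invalid trace. Conditional on the lists and the first two labels, that teacher is sparing and its policy is fixed in advance.

Hence, with probability $1-2\epsilon$, at most $W$ episodes have traces and all others have $A\le3\epsilon$. Since $A\le1$, a uniformly chosen episode satisfies
$$\mathbb EA\le6\epsilon. \tag{3}$$

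Let $\hat h$ be the agent's forecast at the start of that episode, and write $U(\pi)=\mathbb E[\pi\cdot(f(x)-v)]$ for a uniform list entry. Any event $E$ of probability $p$ has $\mathbb E[v\mathbf 1_E]\ge p^2/2$. Applying this for each $x$ and each internal state gives
$$U(\pi_A)\le\mathbb E\big[\hat hf-\hat h^2/2\big]=\tfrac12\big(\mathbb Ef^2-\mathbb E\,\mathrm{err}(\hat h)\big).$$
Summing over the offers below the teacher's threshold gives
$$U(\pi_T)\ge\mathbb E\big[\tilde gf-\tilde g^2/2\big]-2/J=\tfrac12\big(\mathbb Ef^2-\mathbb E(\tilde g-f)^2\big)-2/J.$$
Since $\tilde g-f=(1-\lambda)(g-f)+\lambda(y-f)$, we have $\mathbb E(\tilde g-f)^2\le(1-\lambda)\,\mathrm{err}(g)+\lambda^2/4$. Also $\mathbb EA=U(\pi_T)-U(\pi_A)$. Thus (3) yields
$$\mathbb E\,\mathrm{err}(\hat h)\le(1-\lambda)\,\mathrm{err}(g)+\lambda^2/4+4/J+12\epsilon.$$
Let $g'$ be a snapshot with $\rho=1/J$. This adds at most $3/J$, which proves (2). □

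## 4. Example Domain Classes

We first apply the characterization to familiar concept classes. We then treat stochastic OOMDPs, where a direct predictor gives a sharp rate.

### 4.1. Classical Concept Classes

Halfspaces over $\{0,1\}^n$ are MB learnable (Maass & Turán, 1994) and noise-tolerant (Blum et al., 1998), with no margin assumption. Dynamics gated by a halfspace are therefore trace-learnable from sparing teachers. Feature expansion extends this to polynomial threshold functions of constant degree, which include decision lists and $k$-term DNF for constant $k$.

Parities are MB learnable. So parity gates are trace-learnable from sparing teachers exactly if noisy parities are PAC learnable in polynomial time.

### 4.2. Stochastic OOMDP Operators

We use the following stochastic version of OOMDPs (Diuk et al., 2008). Applying an operator $a\in\mathcal A$ in a state determines a vector $z\in\{0,1\}^n$ of known predicates. Each operator has $m$ known effects, each mapping the state to a reward and next state. It also has $k$ unknown conditions, which are conjunctions of any length over $z$.

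The distribution over effects is an arbitrary unknown function of which conditions hold. Conditions may overlap. The agent sees only the reward and next state, which may be consistent with several effects.

**Theorem 3.** *Given a planner, there is an agent for these domains with the following guarantee. For every outcome-blind teacher and every $T\ge2$, the expected number of valid traces among the first $T$ traces is at most*
$$\frac{|\mathcal A|\,3^m mH}{\epsilon}\,(2n+1)^{O(k^2)}\sqrt{T\log T}.$$
*For constant $k$ and $m=O(\log n)$, it runs in polynomial time, and the domains are trace-learnable from sparing teachers.*

The main step is a predictor for a single coin.

**Lemma 5.** *Suppose $f(z)$ is an arbitrary function of the truth values of $k$ conjunctions. A predictor running in time $\mathrm{poly}((2n+1)^k,T)$ has expected total error $(2n+1)^{O(k^2)}\sqrt{T\log T}$ over $T$ rounds.*

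*Proof.* For every conjunction $\tau$ of at most $k$ literals and every $v\in\{0,1/T,\dots,1\}$, define the test
$$\phi_{\tau,v}(z,p)=\tau(z)\,\mathrm{clip}\big(T(v-p)\big),$$
where clip truncates to $[-1,1]$. There are $K\le(2n+1)^k(T+1)$ tests.

Write $p_t=h_t(z_t)$. Run exponential weights on the tests with gains $\phi(z_t,p_t)(y_t-p_t)\in[-1,1]$. Its regret is at most $\sqrt{2T\ln K}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

On input $z$, let $S(p)$ be the weighted average of the tests. It is $T$-Lipschitz and satisfies $S(0)\ge0\ge S(1)$. Define $h_t(z)$ by bisection so that $|S(h_t(z))|\le1/T$. The weighted gain is then at most $1/T$ per round, so each test gains at most $1+\sqrt{2T\ln K}$. By (F1), the quantity
$$\Gamma=3+\max\Big\{0,\ \max_\phi\sum_t\phi(z_t,p_t)\,(f(z_t)-p_t)\Big\}$$
has expectation $O(\sqrt{T\ln K})$.

Let $I(z)$ be the set of conditions that are false at $z$, so that $f(z)=q_{I(z)}$ for some values $q_I$. Let $E_j$ be the total error on rounds with $|I(z_t)|\ge j$. Thus $E_{k+1}=0$.

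A *witness* for $I$ is a conjunction $\tau$ formed by negating one literal from each condition in $I$. Every $z$ with $I(z)=I$ satisfies some witness for $I$. Every $z$ satisfying such a witness has $I(z)\supseteq I$.

Fix $I$ of size $j$, a witness $\tau$, and the grid point $v$ nearest $q_I$. For every $p$,
$$\mathrm{clip}(T(v-p))\,(q_I-p)\ge|q_I-p|-3/T.$$
In the sum for $\phi_{\tau,v}$, the rounds with $I(z_t)\supsetneq I$ contribute at least $-E_{j+1}$. So the total error on rounds with $\tau(z_t)=1$ and $I(z_t)=I$ is at most $\Gamma+E_{j+1}$.

There are at most $\binom kj(2n)^j\le(2n+1)^k$ pairs $(I,\tau)$ with $|I|=j$. Therefore
$$\Gamma+E_j\le2(2n+1)^k\,(\Gamma+E_{j+1}),$$
and $E_0\le\big(2(2n+1)^k\big)^{k+1}\Gamma$. □

*Proof of Theorem 3.* In each state, group the effects that give the same reward and next state, and order the groups canonically. Generate the transition by asking of each group in turn whether it occurred, given that no earlier group did. The answers can be read from the observed transition. This expresses the domain as a task of horizon $mH$.

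Tag each coin by its operator, its group, and the union of the later groups. There are at most $|\mathcal A|3^m$ tags. For a fixed tag, the bias is a function of which of the $k$ conditions hold, with $0/0$ read as $0$.

Run one copy of Lemma 5 per tag, doubling its horizon as needed, and apply Lemma 1. For a sparing teacher, the probability of receiving $T$ traces is at most the displayed bound divided by $T$. This is below $\delta$ for a polynomial $T$. □

### 4.3. The Cost of Unnecessary Traces

Consider the following OOMDP with $H=1$. *Pass* pays $1/2$. *Try* pays 1 with probability $3/4$ if an unknown monotone conjunction $c$ holds and with probability $1/4$ if it does not; otherwise it pays 0.

Fix a rational $\eta\in(0,1/2]$, however small. The teacher prefers the wrong action with probability $\eta$, independently in each episode, and gives a trace whenever it disagrees with the agent. It is outcome-blind but not sparing. We take $\epsilon=1/5$.

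**Assumption (subexponential LWE).** There are efficiently computable primes $q=q(D)\le\mathrm{poly}(D)$ and integers $\Delta=o(q)$, with $q\to\infty$, and noise distributions on $\{-\Delta,\dots,\Delta\}$, for which the following holds. No randomized algorithm running in time $2^{O(\sqrt D\log D)}$ distinguishes samples $(a,\langle s,a\rangle+e)$ from uniform pairs with constant advantage. Here $s\in\mathbb F_q^D$ is a uniform secret, and each sample has a fresh uniform $a$ and fresh noise $e$.

A standard choice is $q\approx D^2$ with Gaussian noise of width about $\sqrt D$, truncated at $D$ (Regev, 2009). The best known attacks on it take time $2^{\Omega(D)}$.

**Theorem 4.** *Assume subexponential LWE, and fix $d>0$ and $\gamma\in(0,1/2)$. No agent taking time $\mathrm{poly}(n,t)$ in episode $t$ can guarantee, for all $n$, $T$, conjunctions and start sequences, that with probability $9/10$ it receives at most $n^dT^{1/2-\gamma}$ valid traces in the first $T$ episodes of this domain.*

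*Proof.* Suppose such an agent exists, and put $W=n^dT^{1/2-\gamma}$. Each wrong action draws a valid trace with probability at least $1/2$. By (F2), the agent takes at most $20(W+1)$ wrong actions with probability at least $4/5$. We use it to break LWE.

*Parameters.* Pad the secret with zeros, and each $a$ with uniform entries, so that $D=b^2$. Fix an integer $R\ge(d+3)/\gamma$, and put
$$Q=q^b,\qquad\ell=Rb,\qquad n=\ell Q,\qquad T=Q^{2R-5}.$$
Take $D$ large, so that $\ell\le Q$. Then $n\le Q^2$ and $W\le Q^{2d+R-2\gamma R}\le Q^{R-6}$.

Identify $\mathbb F_q^D$ with $\mathbb F_Q^b$ as a vector space over $\mathbb F_q$. Choose Vandermonde vectors $g_1,\dots,g_\ell\in\mathbb F_Q^b$, any $b$ of which form a basis over $\mathbb F_Q$.

*The conjunction.* Encode $u\in\mathbb F_Q^\ell$ by the $n$ predicates $z_{i,v}=\mathbf 1[u_i\ne v]$. Let $c$ be the conjunction of all $z_{i,v}$ with $\langle s,vg_i\rangle\ne0$. It holds exactly when $\langle s,u_ig_i\rangle=0$ for every $i$. For uniform $u$, this has probability at least $q^{-\ell}=Q^{-R}$.

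*Generating a state and a bit.* Draw $\alpha\in\mathbb F_q^\ell$ uniformly. Call it *light* if it has fewer than $b$ nonzero entries. This has probability
$$\beta\le\binom\ell b q^{b-\ell}\le(3R)^bQ^{1-R}\le Q^{2-R}.$$
If $\alpha$ is light, output a uniform $u$ and the bit $\xi=1$.

Otherwise the linear map $u\mapsto\sum_i\alpha_iu_ig_i$ is onto. Take a fresh challenge pair $(a,w)$, sample $u$ uniformly from the preimage of $a$, and set $\xi=\mathbf 1[w\in\{-\Delta,\dots,\Delta\}]$. In both cases, $u$ is uniform and independent of $\alpha$. Write $\nu=(2\Delta+1)/q=o(1)$.

*The law of the bit.* For uniform challenges, $\xi$ is independent of $u$, and $\Pr(\xi=1)\le\nu+\beta\le1/3$.

For LWE challenges and $\alpha$ not light,
$$w=\sum_i\alpha_i\langle s,u_ig_i\rangle+e.$$
If $c$ holds, then $\xi=1$ surely. If $c$ fails, the right side is uniform when $\alpha$ ranges over all of $\mathbb F_q^\ell$. Hence $\Pr(\xi=1\mid u)\in[\nu,\nu+\beta]$.

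Let the *ideal* law replace this last probability by exactly $\nu$. Bounding KL divergence by $\chi^2$ divergence, the divergence of $T$ generated pairs from $T$ ideal pairs is at most
$$\frac{T\beta^2}{\nu(1-\nu)}\le2qT\beta^2\le\frac{2q}{Q}=o(1).$$
By Pinsker's inequality, their total variation distance is $o(1)$. The light draws thus cost $T\beta^2$ rather than $T\beta$, which is the source of the square root in the theorem.

*Simulating episodes.* Let $\mu_1$ and $\mu_0$ be the joint laws of the reward coin and the teacher's action when $c$ holds and when it fails. Both are fixed distributions with full support. In each episode, generate $(u,\xi)$ and use the encoding of $u$ as the start state. Draw the coin and the teacher's action from $\mu_1$ if $\xi=1$, and from $(\mu_0-\nu\mu_1)/(1-\nu)$ if $\xi=0$. The latter is a distribution for large $D$. Under the ideal law, this reproduces the domain and its teacher exactly.

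*The test.* Let $Y$ be the sum of $2\xi-1$ over the episodes in which the agent tries. Accept if $Y\ge10$.

For uniform challenges, each $\xi$ is independent of its state and the past, so $2^Y$ evolves as a supermartingale. The test accepts with probability at most $2^{-10}$.

Under the ideal law, $Y$ is at least the number of states satisfying $c$ minus the number of wrong actions. With probability $4/5-o(1)$,
$$Y\ge\tfrac12Q^{R-5}-20(Q^{R-6}+1)\ge10.$$
The same therefore holds for LWE challenges. The test runs in time $Q^{O(1)}=2^{O(\sqrt D\log D)}$, contradicting the assumption. □

Under the assumption, then, stochastic OOMDPs are not trace-learnable from all teachers, and gated conjunctions have no efficient MBP. By Markov's inequality, the exponent of $T$ in Theorem 3 is optimal. The obstacle is purely computational. With unlimited time, exponential weights over all conjunctions makes $O(n)$ expected prediction mistakes at this noise rate (Ben-David et al., 2009).

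## 5. Related Work and Conclusions

The protocol, the MBP framework, and the sufficiency half of Theorem 2 come from Walsh et al. (2010). Ross & Bagnell (2012) reduced model-based control to no-regret learning on a mixture of the learner's data and exploration data, such as an expert's, and Vemula et al. (2023) developed that approach further. Lemma 1 is their style of argument, restricted to corrected episodes. Such reductions assume an online learner, whereas Theorem 1 constructs one and gives converses. Joshi et al. (2025) obtain demonstration bounds logarithmic in the size of a reward class, using weights over the entire class.

Efficient batch learning alone does not generally yield efficient online learning (Blum, 1994; Foster et al., 2024). Lemma 3 shows that adding a noise-free MB learner is enough. Its use of subsampling is related to that of Blanc & Valiant (2025) for adaptive corruptions. For margin halfspaces, Diakonikolas et al. (2024) give an efficient online learner under Massart noise. Diakonikolas et al. (2023) found a quadratic gap between statistical and efficient learning of noisy margin halfspaces, for statistical-query algorithms and low-degree tests. Theorem 4 exhibits that phenomenon in apprenticeship learning under a cryptographic assumption.

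Several other ingredients are borrowed. The witnesses in Lemma 5 follow the treatment of functions of $k$ terms by Blum & Singh (1990). Its predictions use defensive forecasting (Vovk et al., 2005) with tests in the style of multicalibration (Hébert-Johnson et al., 2018). The hardness proof uses Shamir's (1979) secret sharing, an indicator encoding like that of Daniely & Vardi (2021), and the link between noisy linear equations and conjunctions exploited by Feldman et al. (2009).

We have shown that, given a planner, efficient MBPs characterize learning from arbitrary teachers. For gated classes, mistake bounds together with noise tolerance characterize learning from sparing teachers. Under subexponential LWE, stochastic OOMDPs separate the two. Two questions remain. For classes other than gated ones, Theorem 1 leaves a gap between one label per input and four. Also, Theorems 1(a) and 3 do not cover teachers that decide after watching the trajectory, such as the value test used in the experiments of Walsh et al.
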